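# Programming Search Algorithms by Representation: The Simple Genetic Algorithm and Detailed Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radcliffe and Surry observed that a change of representation can always be absorbed into a search algorithm, but that the converse fails. We prove a converse that allows revisits, a failure probability $\varepsilon$ and polynomial overhead. Take the simple genetic algorithm with fitness-proportionate selection, a fixed population size $\mu\ge3$, any mask crossover and mutation rate $\chi/N$, and allow illegal chromosomes to receive three fixed penalty values. Then every search algorithm can be compiled into one representation, independent of the objective function, under which the genetic algorithm visits the same points in the same order. This holds for all functions with values in $\{1,\dots,M_0\}$, with overhead polynomial in $M_0$, the budget and $1/\varepsilon$. Without penalties, a similar result holds for algorithms that use only ratios of values and open with $4\mu^2$ distinct values. Both results follow from a general theorem whose main hypothesis is that fixation probabilities violate detailed balance on three available values. For single-point methods with positive rational acceptance rules that distinguish a finite set of calibrated values, this condition is also necessary. In particular, on a problem with finitely many values, no representation gives simulated annealing with non-increasing temperature the same power.

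## 1 Overview

How much of a search algorithm can be moved into its representation? Radcliffe & Surry (1995) proved that any two non-repeating algorithms differ only by a permutation of the representation space. That permutation depends on the objective function, so it is of no use to a designer. In their section 5 they considered a duality between algorithms and representations, and concluded that it is only partial. Their example was the simple genetic algorithm, whose crossover operator cannot be changed by re-encoding. Their first open question asked how knowledge of a problem class might be turned into a representation.

This paper shows that the missing half of the duality holds once the representation may be redundant and revisits are charged only as overhead. Knowledge of a problem class may be supplied in the form of a search algorithm $A$. We compile $A$ into a growth function that never evaluates the objective function. An unmodified genetic algorithm, started from a random population, then retraces the search of $A$.

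The main theorem covers generational genetic algorithms in which every individual has a positive chance of selection. It needs three points whose values violate detailed balance for the fixation probabilities of the algorithm. It then simulates any $A$ that uses only the odds of fixation between visited points. The overhead is polynomial in the budget of $A$, the inverse error and the denominators of the fixation probabilities. For tournament selection the odds amount to comparisons, and for the roulette wheel they amount to exact ratios. Section 4 gives a converse for methods that keep a single point.

The difficulty is that the growth function sees only the current chromosome, while mutation erases information as readily as it writes it. Selection is weak, and accepts bad moves at a rate bounded away from zero. Three values that violate detailed balance, however, can be traversed cyclically with a net bias, indefinitely. We use this bias to measure objective values, to protect the answers against mutation, and to drive the computation forward.

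The closest earlier work is that of Meyerson, Qiu & Miikkulainen (2022). They show that suitable encodings let one application of a simple operator, to specially chosen parents, approximate any distribution of offspring. We borrow their use of block lengths to set the rates of events. Our theorem concerns a whole adaptive run from a random start. Mitavskiy (2003) studies when one family of operators can be re-encoded as another, and Liepins & Vose (1990) construct good representations that depend on the function. Feldman (2008) makes evolution simulate correlational statistical query algorithms by recording answers in the genotype, but designs the mutation operator for the purpose. Abbe & Sandon (2020) prove an analogous universality theorem for stochastic gradient descent, using a designed network and initialisation.

Several ingredients are classical. They are Kolmogorov's cycle criterion (Kelly, 1979), the reduction of rare mutation to a sequence of fixations (McCandlish & Stoltzfus, 2014), computation by biased diffusion (Bennett, 1982), and path bounds on eigenvalues (Diaconis & Stroock, 1991). Our memory, in which only the hindmost coordinate is driven, resembles the Atlas model (Banner, Fernholz & Karatzas, 2005).

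## 2 Terminology

### 2.1 Representations and Search Algorithms

Let $\mathcal S$ be a finite search space and $f:\mathcal S\to\mathcal R$ an objective function. A *representation* is a surjective growth function $g:\{0,1\}^N\to\mathcal S$, and the value of a chromosome $x$ is $f(g(x))$.

A *search algorithm* $A$ with budget $T$ visits distinct points $A_1,\dots,A_T$ of $\mathcal S$, choosing each from the values already seen. Following Radcliffe & Surry, we fix the seed of a stochastic algorithm; section 3.3 explains how to store the seed in the chromosome instead. An *opening* of size $J$ consists of first points $A_1,\dots,A_J$ that are fixed in advance. Any algorithm can be given an opening at the cost of $J$ extra evaluations.

### 2.2 Genetic Algorithms and Walkers

A *genetic algorithm* has a fixed population size $\mu\ge2$ and a fixed constant $\chi>0$. It starts from $\mu$ independent uniform strings. Its selection rule gives each member a positive probability, depending on the members' values and treating members symmetrically.

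Each child has two independently selected parents. An independent random mask determines which parent supplies each bit, and each bit is then flipped with probability $\chi/N$. The $\mu$ children are evaluated and replace their parents. The law of the mask is arbitrary, which covers one-point crossover, uniform crossover and no crossover. Children may also be produced in complementary pairs, as in Goldberg (1989).

Suppose that $i$ members have value $v$ and the others have value $u$, and let $s_i$ be the total selection probability of those $i$ members. The *fixation probability* $\varphi(u,v)$ is the probability that the chain $i\mapsto\mathrm{Bin}(\mu,s_i)$, started at $1$, is absorbed at $\mu$. It is positive, and $\varphi(u,u)=1/\mu$.

A *walker* keeps one string, initially uniform. It proposes a mutant in the same way, and accepts a change from value $u$ to value $v$ with a given probability $\varphi(u,v)>0$. We require $\varphi(u,u)$ to be independent of $u$.

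In either case, the algorithm has *height* at most $M$, where $M\ge2$ is an integer, if every $\varphi(u,v)$ is a fraction with denominator at most $M$.

### 2.3 Odds and Irreversible Triples

The *odds* of two values are
$$R(u,v)=\varphi(u,v)/\varphi(v,u).$$
When the arguments of $\varphi$ or $R$ are points of $\mathcal S$, their values under $f$ are meant. A triple is *irreversible* if
$$R(u,v)R(v,w)R(w,u)\ne1 .$$
If there is no such triple, then $R(u,v)=p(v)/p(u)$ for some positive function $p$, which is *detailed balance*. An algorithm $A$ is *odds-based* if each of its choices depends only on the odds between points already visited.

### 2.4 Simulation

**Definition (Simulation).** Let $E$ be a genetic algorithm or walker run on $f\circ g$. List the points of $\mathcal S$ decoded in its first $t$ evaluations, deleting repetitions. The run *simulates $A$ within $t$ evaluations* if the list begins with the opening of $A$, in some order, followed by $A_{J+1},\dots,A_T$ in that order.

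Throughout, implied constants and exponents may depend on $\mu$, $\chi$ and $J$, but on nothing else.

## 3 The Universality Theorem

We first express $A$ as a tree of sign tests. We then construct a random walk that follows this tree, and finally realise the walk on chromosomes. In sections 3.1 and 3.2, the height is at most $M$, $A$ is odds-based, and its opening contains an irreversible triple.

### 3.1 Labels, Loops and Tests

Put $P=M^{27}$. A *label* $X=(x_0,x_1)_j$, with $1\le j<P$, is the map from $\{1,\dots,P\}$ to $\mathcal S$ that equals $x_0$ up to $j$ and $x_1$ thereafter. Points are identified with constant labels.

The argument $z$ of a label will be held in a rapidly mutating register. If $z$ makes symmetric unit steps, accepted according to $\varphi$, then its stationary law $\pi_X$ has weights proportional to $1$ for $z\le j$ and $R(x_0,x_1)$ for $z>j$. Define
$$\rho(X,Y)=\sum_z\pi_X(z)\,\varphi(X(z),Y(z)),\qquad \gamma(X,Y)=\ln\frac{\rho(X,Y)}{\rho(Y,X)} .$$
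Then $1/M\le\rho\le1$ and $|\gamma|\le\ln M$.

A *loop* is a sequence of 14 steps between labels, beginning and ending at $A_1$. Its *gain* is the sum of $\gamma$ along it. A closed sequence of at most 12 steps, based anywhere, becomes a loop of the same gain if we step to it and back and add idle steps.

Every gain is the logarithm of a fraction whose numerator and denominator are bounded by a fixed power of $M$. Hence there is an integer $\Theta=M^{O(1)}$ such that every non-zero gain has absolute value in $[1/\Theta,\Theta]$.

A *test* is a formal integer combination of at most $s=\binom J3+1$ loops, with coefficients bounded in absolute value by some $n_*=M^{O(1)}$. Its gain is defined by linearity. Performing a test reveals only the sign of its gain. The test is *decisive* if that gain has absolute value at least $2$.

**Lemma (Measurement).** *There is a decisive test $B$ that involves exactly the opening points. For any points $u,v$, an adaptive procedure determines $R(u,v)$ with $O(\log M)$ decisive tests. These involve only $u$, $v$ and the opening, and the first involves $u$. Neither $B$ nor the procedure depends on $f$.*

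*Proof.* **Signs.** Let $W_1,\dots,W_{s-1}$ be the loops around the triangles of the opening. Put $\omega=4\Theta^2$ and $B=\sum_i\omega^iW_i$. Some $W_i$ has non-zero gain, and the last such term dominates, so
$$2\le|\mathrm{gain}(B)|\le2\Theta\omega^{s-1}.$$
For any loop $W$, both tests $\omega^sW\pm B$ are therefore decisive. Their signs differ if $W$ has gain zero, and otherwise both equal the sign of its gain. So two tests tell us whether any given loop has negative, zero or positive gain.

**Squares.** Write $\Sigma(x,y)=\varphi(x,y)\varphi(y,x)$. Take $X=(x_0,x_1)_j$ and $Y=(y_0,y_1)_j$, and put
$$\lambda=\frac{P-j}{j},\qquad \alpha=R(x_0,x_1)\frac{\varphi(x_1,y_1)}{\varphi(x_0,y_0)},\qquad \alpha'=R(y_0,y_1)\frac{\varphi(y_1,x_1)}{\varphi(y_0,x_0)} .$$
The definition of $\rho$ gives
$$e^{\gamma(X,Y)}=R(x_0,y_0)\,\frac{1+\lambda\alpha}{1+\lambda\alpha'}\cdot\frac{1+\lambda R(y_0,y_1)}{1+\lambda R(x_0,x_1)},\qquad e^{\gamma(x_0,X)}=\frac{1+\lambda R(x_0,x_1)}{1+\lambda}.$$
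Thus the cycle $x_0,X,Y,y_0,x_0$ has gain $\ln\frac{1+\lambda\alpha}{1+\lambda\alpha'}$. The cycle $x_0,x_1,y_1,y_0,x_0$ has gain $\ln(\alpha/\alpha')$. Traverse the first twice and the second once backwards. The resulting gain has the sign of
$$(1+\lambda\alpha)^2\alpha'-(1+\lambda\alpha')^2\alpha=(\alpha-\alpha')(\lambda^2\alpha\alpha'-1).$$
If the second cycle has non-zero gain, we can therefore compare $j/P$ with $\sqrt Q/(1+\sqrt Q)$, where
$$Q(x_0,x_1;y_0,y_1)=\alpha\alpha'=R(x_0,x_1)R(y_0,y_1)\frac{\Sigma(x_1,y_1)}{\Sigma(x_0,y_0)} .$$
The number $Q$ is at most $M^4$ and has denominator at most $M^8$. Distinct candidates for $Q$ differ by at least $M^{-16}$, so their values of $\sqrt Q/(1+\sqrt Q)$ differ by at least $1/(8M^{22})\ge4/P$. Binary search on $j$ thus determines $Q$ exactly.

**Irreversible triangles.** Suppose that $(u,v,w)$ is irreversible. In each of the following four squares, the second cycle above is this triangle with one idle step, so each $Q$ can be measured. Substitution, using $\Sigma(u,u)=\Sigma(v,v)$, gives
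$$R(u,v)^2=\frac{Q(u,u;v,w)\;Q(v,v;w,u)\;Q(u,v;u,w)}{Q(v,u;v,w)} .$$
Hence the odds along every side of an irreversible triangle can be measured.

**Arbitrary pairs.** In any triangle with two sides of known odds, the third can also be found. If the triangle is irreversible we measure it, and otherwise it is determined by the other two.

Begin by testing the triangle $(u,v,A_1)$, so that the first test involves $u$. Find an irreversible triple $(a,b,c)$ in the opening, and measure its sides. Its gain is the sum of the gains of $(u,b,c)$, $(a,u,c)$ and $(a,b,u)$, so one of these is irreversible. This gives the odds between $u$ and one of $a,b,c$, and hence between $u$ and all three. Do the same for $v$, and finish with the triangle $(u,v,a)$. □

We now turn $A$ into a complete binary tree of tests, of depth $D=O(T^2\log M)$. The root carries $B$. For $i=2,\dots,T$ in turn, the tree determines $A_i$ from the odds found so far and measures its odds against each earlier point. After the computation ends, or after inconsistent answers, all nodes carry $B$.

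The tree is independent of $f$. The function $f$ selects a *correct path*, along which every test is decisive. On this path, $A_{J+1},\dots,A_T$ first appear one at a time and in order.

### 3.2 A Walk that Follows the Tree

Replace each edge of the tree by a *branch* of $\ell$ edges, where $\ell$ is specified below, and label its vertices as follows. At a node with test $\sum_i n_iW_i$, the positive branch repeats a period of $m=14sn_*$ steps. A period has $n_*$ rounds, each with one slot for each loop. In round $r$, the loop $W_i$ is traversed if
$$\lfloor r|n_i|/n_*\rfloor>\lfloor(r-1)|n_i|/n_*\rfloor ,$$
backwards when $n_i<0$. Otherwise its slot is idle. The negative branch is built in the same way from the negated test.

Let $U$ be the sum of $\gamma$ along the path from the root to a vertex. On a branch whose period has gain $G$, the change in $U$ after $x$ steps is within $42s\ln M$ of $xG/m$, with no error at the ends of the branch. Put $b=84s\ln M$, and enlarge $n_*$ if necessary so that $m\ge Me^b$.

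The *skeleton* consists of the correct path together with the wrong branch at each of its nodes. Direct all its edges towards the correct leaf. Since the tests on the correct path are decisive,
$$\text{a directed path of $x$ edges in the skeleton increases $U$ by at least } 2x/m-b. \tag{1}$$

For a large integer $k$, set
$$K=4(D+1)k,\quad d=D+K,\quad \sigma=mk,\quad \ell=2(d+2)\sigma,\quad L=(D+1)\ell,\quad \tau=L^{10}.$$
We require $e^k\ge(2L+1)^{20}$, which holds for all $k$ above a threshold of order $\ln(Dm)$.

A state is a vector $y\in\{-L,\dots,L\}^d$. Its first $D$ coordinates store answers, and the other $K$ will ensure that a random state lies near the root. Define
$$h(y)=\min\Big\{D\ell,\ \min_{i\le D}\big((i-1)\ell+|y_i|\big),\ \min_{i>D}|y_i|\Big\}.$$
Let $\psi(y)$ be the vertex at distance $h(y)$ from the root along the branches given by the signs of $y_1,y_2,\dots$. This is well defined, because $h(y)>(i-1)\ell$ implies $y_i\ne0$. If $y$ and $y'$ differ by a unit step, then $h$ changes by at most one and no coordinate has opposite signs in them. So $\psi(y)$ and $\psi(y')$ are equal or adjacent.

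Write $\Lambda(y)$ for the label of $\psi(y)$. The *tree walk* proposes a uniformly chosen unit step from $y$ to $y'$, stays put if $y'$ is outside the box, and otherwise accepts with probability $\rho(\Lambda(y),\Lambda(y'))$. It is reversible with respect to the weights $\pi(y)=e^{U(\psi(y))}$. The *starting region* is $\{y:h(y)\le\ell/2\}$, and its labels involve only opening points.

**Lemma (Following the tree).** *From any state in the starting region, with probability at least $1-2e^{-k}$, the vertex $\psi(y)$ reaches the correct leaf within $\tau$ steps without first reaching the far end of a wrong branch.*

*Proof.* **No errors.** To reach the far end of a wrong branch of the skeleton, the walk must first occupy a state $x$ over its midpoint. By reversibility, the probability of being at $x'$ a given number of steps later is at most $\pi(x')/\pi(x)$. If $x'$ lies over the far end, (1) bounds this ratio by $e^{b-2(d+2)k}$. Summing over both times and over $x'$, the probability of such an error within $\tau$ steps is at most
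$$(\tau+1)^2(2L+1)^de^{b-2(d+2)k}\le e^{-k}.$$

**Progress.** Let $\Omega$ be the set of states over the skeleton, excluding those over the correct leaf or the far ends of wrong branches. It remains to show that the walk leaves $\Omega$ within $\tau$ steps. By reflecting coordinates, assume that all correct signs are positive.

For $y\in\Omega$, let $i$ satisfy $(i-1)\ell\le h(y)<i\ell$. Among the $d+1$ numbers $r=D\ell,D\ell+\sigma,\dots,D\ell+d\sigma$, choose the least for which no coordinate has absolute value in $(r,r+\sigma]$. Join $y$ to a state $y^*$ by unit steps, in three stages:

1. If $i<D$, move $y_{i+1}$ to $|y_{i+1}|$.
2. Move $y_i$ to $|y_i|$.
3. In order of index, move every coordinate of absolute value at most $r$ a distance $\sigma$ away from zero. A zero coordinate moves upwards.

The path stays in the box, since $r+\sigma\le L$.

The first stage does not change $\psi$. The second either leaves $\psi$ unchanged or carries it back along a wrong branch and out along the correct one. The third increases $h$ monotonically to $\min\{D\ell,h(y)+\sigma\}$, and the signs that matter at these depths are now positive.

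Thus $\psi$ follows a directed path in the skeleton. By (1), every state on the way has weight at least $e^{-b}\pi(y)$. Moreover, either $y^*\notin\Omega$ or $\pi(y^*)\ge e^{2k-b}\pi(y)$.

Allot $2L$ time slots to each of the first two stages and $\sigma$ slots to each coordinate in the third, idling when necessary. There are at most $5L$ slots. The *code* $(i,r,y_i,y_{i+1})$ takes at most $Z=(2L+1)^4$ values. The code, the slot number and the current state together determine $y$. Indeed, in the third stage, a coordinate whose turn has begun is being or has been shifted exactly when its absolute value is at most $r+\sigma$.

Let $F$ vanish outside $\Omega$. By Cauchy–Schwarz,
$$F(y)^2\le2F(y^*)^2+10L\sum_{\text{steps }(x,x')\text{ of the path}}(F(x)-F(x'))^2 .$$
Multiplying by $\pi(y)$ and summing over $\Omega$ gives
$$\|F\|_\pi^2\le2Ze^{b-2k}\|F\|_\pi^2+50L^2Ze^b\sum_{x\sim x'}\pi(x)(F(x)-F(x'))^2 ,$$
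where the sum is over ordered pairs of neighbours. The first coefficient is at most $1/2$. Transition probabilities between neighbours are at least $1/(2dM)$, so the sum is at most $4dM\,\mathcal E(F)$, where $\mathcal E$ is the Dirichlet form of the walk. Since $d\le L$ and $Me^b\le L$, we obtain
$$\|F\|_\pi^2\le O(L^8)\,\mathcal E(F).$$

The transition matrix restricted to $\Omega$ is non-negative and self-adjoint with respect to $\pi$. Its norm is therefore its largest eigenvalue, which is at most $1-c/L^8$ for a constant $c>0$. The probability of remaining in $\Omega$ for $\tau$ steps is at most
$$\sqrt{\pi(\Omega)/\pi(y)}\,(1-c/L^8)^\tau .$$
Since $\ln(\pi(\Omega)/\pi(y))\le d\ln(2L+1)+2D\ell\ln M=O(L\ln L)$, this is at most $e^{-k}$ for large $k$. □

### 3.3 From States to Chromosomes

**Theorem (Universality under change of representation).** *Let $E$ be a genetic algorithm or walker of height at most $M$. Let $A$ be an odds-based algorithm with budget $T$ and an opening of size $J\ge3$, and let $0<\varepsilon\le1/2$. There is a representation $g:\{0,1\}^N\to\mathcal S$, with*
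$$N\le(TM/\varepsilon)^{O(1)}\log|\mathcal S|,$$
*that has the following property. For every $f$ under which the opening contains an irreversible triple, the run of $E$ on $f\circ g$ simulates $A$ within $(TM/\varepsilon)^{O(1)}$ evaluations, with probability at least $1-\varepsilon$.*

*The representation does not depend on $f$ or on the crossover operator. Given an indexing of $\mathcal S$, it can be evaluated in time polynomial in $N$ with at most $T$ calls to $A$.*

*Proof.* We obtain failure probability $O(\varepsilon)$, after which $\varepsilon$ can be rescaled.

**Construction.** Take $k=\lceil C\ln(Dm/\varepsilon)\rceil$ for a sufficiently large constant $C$, and put
$$\nu=\lceil\tau P^2M^2/\varepsilon\rceil,\qquad H=\lceil(\tau+1)(\nu+1)/\varepsilon\rceil,\qquad n=\lceil H/\varepsilon\rceil^3\lceil\log_2|\mathcal S|\rceil .$$
The *coding region* has $d$ blocks of $n$ bits, for the coordinates of $y$, and one block of $\nu dn$ bits, for the register $z$. Add unused bits until the coding region is a fraction $\xi$ of the chromosome, with $\varepsilon/(2H)\le\xi\le\varepsilon/H$.

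A block encodes one of $q$ consecutive integers as follows. Reduce its number of ones modulo $2q$, and identify the residues $a$ and $2q-1-a$. Increasing or decreasing the number of ones then makes a unit step, or no step at the boundary. Define
$$g(x)=\Lambda(y)(z).$$
Evaluating this requires only one path of the tree. Surjectivity is arranged at the end.

**The start.** Call a chromosome *good* if $y$ is in the starting region and every block, of length $n'$ say, has $n'/2\pm n'^{2/3}$ ones.

By unimodality of the binomial law, each residue of a uniform block has probability within $O(n^{-1/2})$ of uniform. So each of the last $K$ coordinates independently has absolute value at most $\ell/2$ with probability at least $1/(4(D+1))$. Together with Hoeffding's inequality, this shows that a uniform chromosome is good with probability at least $1-2e^{-k}$. This settles the start for a walker.

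For a genetic algorithm, some member always has selection probability at least $1/\mu$. In each generation, with probability at least $\mu^{-2\mu}/2$, it is the only parent used and no coding bit mutates. Hence, except with probability $\varepsilon$, all members agree on the coding region at some time within $G_0=O(\ln(1/\varepsilon))$ generations.

If parents were selected uniformly, every chromosome produced would be uniformly distributed, as one sees by conditioning on parents, masks and mutations. The true law of the first $G_0$ generations has density at most $\mu^{2\mu G_0}=\varepsilon^{-O(1)}$ with respect to that process. For large $C$, all chromosomes in these generations are therefore good, except with probability $O(\varepsilon)$. In particular, they decode to opening points.

**From generations to bit flips.** Suppose that all members agree on the coding region. They continue to agree until a coding bit mutates, which takes expected time $O(1/\xi)$. With probability $1-O(\xi)$, exactly one coding bit of one child mutates, at a uniformly distributed position.

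Until another coding mutation occurs, the members differ in the coding region only at that position. Whatever the masks, the number of mutants follows the chain defining $\varphi$. This chain is absorbed with probability at least $\mu^{-2\mu}$ in each generation, so another coding mutation intervenes with probability $O(\xi)$.

Thus, with total error $O(H\xi)=O(\varepsilon)$, the run can be coupled with $H$ steps of the process that proposes a uniform coding bit flip and accepts it according to $\varphi$. Each step evaluates only the current and proposed points. The same is immediate for a walker. By Markov's inequality, these steps take $t=O(H/(\xi\varepsilon))$ evaluations, except with probability $\varepsilon$.

**From bit flips to the tree walk.** During these $H$ steps, a flip in any block raises its number of ones with probability $1/2+O(n^{-1/3}+H/n)$. Replacing this probability by $1/2$ costs a further $O(\varepsilon)$. Each step then proposes a move of $y$ with probability $1/(\nu+1)$, and otherwise a move of $z$. Except with probability $O(\varepsilon)$, at least $\tau+1$ moves of $y$ are proposed.

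Between these proposals the label $X$ is fixed, and $z$ is a birth–death chain with stationary law $\pi_X$. Its stationary weights can be scaled to lie in $[1,M]$, and its edge conductances are then at least $1/(2M)$. The expected time for a round trip between its ends is the sum of the weights times the sum of the reciprocal conductances (the commute time identity; Levin & Peres, 2017). This is at most $2P^2M^2$.

Two copies of this chain that use the same proposals never cross, so they have met by the time the lower one reaches $P$. The number of steps before the next proposal for $y$ is an independent geometric variable with mean $\nu$. Conditionally on the past, and up to an error $O(P^2M^2/\nu)$, the register therefore visits both ends before that proposal and has law $\pi_X$ when it is made.

A proposal leading to label $Y$ is then accepted with probability $\rho(X,Y)$. With total error $O(\varepsilon)$, the coordinates $y$ perform $\tau$ steps of the tree walk, and every point of every label occupied is evaluated.

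**The order of visits.** By the lemma, the walk reaches the correct leaf, and until then all its states and proposals lie over the skeleton. Before it can propose a label from the test at a node of the correct path, it must have traversed a whole period of every earlier test on that path. It has therefore evaluated all their points. The two branches at a node involve the same points. The root test involves exactly the opening, and later points enter the tests one at a time and in order. Hence the run simulates $A$.

**Surjectivity.** Reserve $\lceil\log_2(t/\varepsilon)\rceil$ unused bits. When all of them are ones, let $g$ decode other unused bits directly onto $\mathcal S$. In the run analysed above, the unused bits never influence selection, so they are uniform in every chromosome evaluated. The modification is therefore encountered with probability at most $\varepsilon$. □

A stochastic algorithm with a fixed opening needs only one representation for all its seeds. Store an $r$-bit seed in a further coding block, and increase $n$ to at least $rH/\varepsilon$. Labels in the starting region do not depend on the seed, so the initial phase fixes a uniform seed, up to the errors already counted. A seed bit is subsequently proposed for flipping with probability at most $\varepsilon$. The bound on the number of evaluations is unchanged.

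### 3.4 Standard Selection Schemes

**Corollary (The simple genetic algorithm).** *Let $E$ use fitness-proportionate selection with $\mu\ge3$, and let objective functions take values in $\{1,\dots,M_0\}$. In each case below, one representation makes $E$ simulate $A$ within $(TM_0/\varepsilon)^{O(1)}$ evaluations, with probability at least $1-\varepsilon$.*

*(a) The algorithm $A$ uses only ratios of objective values, and $f$ is any function that takes at least $4\mu^2$ distinct values on its opening.*

*(b) Both $A$ and $f$ are arbitrary, and the growth function may also declare a chromosome illegal, with one of three penalty values in $(0,1)$ that depend only on $\mu$. Illegal chromosomes are omitted from the list of points visited.*

*Proof.* Here $s_i=ix/(ix+\mu-i)$, where $x=v/u$. Write $\varphi(x)$ for the fixation probability and $R(x)=\varphi(x)/\varphi(1/x)$ for the odds.

After clearing denominators, the absorption probabilities solve $\mu-1$ linear equations whose coefficients are integer polynomials in $x$ of degree at most $\mu$. So $\varphi$ is a rational function of degree at most $\mu(\mu-1)$, and the height is $M_0^{O(1)}$. Since $s_i$ increases strictly in both $i$ and $x$ at interior states, monotone coupling shows that $R$ is strictly increasing. The odds therefore determine the ratio of the values.

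We claim that $R$ is not a monomial. As $x\to0$, fixation requires a final jump to $\mu$ mutants. This has probability of order $x^\mu$ from every interior state, and the expected number of generations is bounded. Thus $\varphi(x)$ has order $x^\mu$, while $\varphi(1/x)\to1$. If $R$ were a monomial, it would be $x^\mu$.

On the other hand, let $\zeta_t$ be the mutant frequency in generation $t$. Summing its expected increments gives
$$\varphi(x)=\frac1\mu+(x-1)\sum_{t\ge0}\mathbb E\,\frac{\zeta_t(1-\zeta_t)}{1+(x-1)\zeta_t}.$$
At $x=1$ we have $\mathbb E\,\zeta_t(1-\zeta_t)=\mu^{-1}(1-1/\mu)^{t+1}$. Hence $\varphi'(1)=1-1/\mu$ and $R'(1)=2\mu-2$. This differs from $\mu$ when $\mu\ge3$, proving the claim.

Fix distinct positive $a$ and $c$. The triple $(a,c,v)$ is reversible exactly when
$$R(v/a)/R(v/c)=R(c/a).$$
The left side is a rational function of $v$ of degree less than $4\mu^2$. If it were constant, the non-zero complex zeros and poles of $R$ would be invariant under multiplication by $a/c$. There would then be none, and $R$ would be a monomial. So any $4\mu^2$ distinct positive values contain an irreversible triple, and (a) follows from the theorem.

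For (b), choose an irreversible triple among the numbers $i/(4\mu^2+1)$ with $1\le i\le4\mu^2$. Adjoin three points with these values to $\mathcal S$, and use them as the opening. Odds against a point of known value determine $f$ exactly, so every algorithm is now odds-based. □

The restriction to ratios in (a) cannot be dropped, because multiplying $f$ by a constant does not affect the run of $E$ under any representation.

**Corollary (Tournament and ranking selection).** *Let $E$ have $\mu\ge2$ and select by rank, with positive, rational, non-constant probabilities that do not increase from best to worst. Tied members share their probabilities equally. This includes tournaments of any fixed size at least two, drawn with replacement. Let $A$ use only comparisons and have an opening of size three. One representation makes $E$ simulate $A$ on every real-valued $f$ with three distinct opening values, within $(T/\varepsilon)^{O(1)}$ evaluations and with probability at least $1-\varepsilon$. The constants may depend on the selection probabilities.*

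*Proof.* A better mutant fixes with a constant probability $p_+$ and a worse one with a constant probability $p_-$. The number of better members is a strict submartingale at interior states, so $p_+>1/\mu>p_->0$. The height is constant, and the odds are equivalent to comparisons. Any three distinct values have a product of odds equal to $(p_+/p_-)^{\pm1}\ne1$. □

## 4 Search Algorithms that Satisfy Detailed Balance

Lower bounds are known for annealing under particular encodings (Chen *et al.*, 2023) and for elitist black-box algorithms (Doerr & Lengler, 2015). The following elementary bound applies to all representations at once.

Consider a single-point method on any finite representation space $\mathcal C$, with a uniform start and symmetric proposal probabilities. Let $f$ take values among $v_1,\dots,v_\kappa$. Say that the method is *cooling* if its acceptance rule at step $n$ satisfies
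$$\varphi_n(v_j,v_i)=\varphi_n(v_i,v_j)\Big/\prod_{i\le l<j}\beta_{n,l}\qquad(i<j),$$
where each $\beta_{n,l}\in[1,\infty]$ is non-decreasing in $n$. This covers hill climbing, and simulated annealing with any non-increasing temperature schedule. It also covers every fixed rule satisfying detailed balance, once the values are ordered by $p$.

**Theorem (Limitation under detailed balance).** *For every cooling method, every growth function $g$ and every $w\in\mathcal S$, the probability that $w$ is visited in the first $t$ evaluations is at most*
$$e\,t^{\kappa}\,|g^{-1}(w)|/|\mathcal C| .$$

*Proof.* For a chromosome $x$ of value $v_j$, put $a_n(x)=\prod_{l<j}\min\{t,\beta_{n,l}\}$. Apply one step of the method to the measure $a_n$. The mass at $x$ changes by the average, over proposals $x'$, of
$$a_n(x')\varphi_n(x',x)-a_n(x)\varphi_n(x,x').$$
If $x'$ has an equal or higher index, this is at most zero. If it has a lower index, the expression vanishes unless one of the intervening $\beta_{n,l}$ exceeds $t$. In that case $a_n(x')\le a_n(x)/t$.

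One step therefore maps $a_n$ to a measure bounded by $(1+1/t)a_n\le(1+1/t)a_{n+1}$. Since $a_0\ge1$, the density of the current point with respect to the uniform law is at most $e\,t^{\kappa-1}$ during the first $t$ steps. By symmetry, the same bound holds for each proposal. A union bound completes the proof. □

Call a problem *calibrated* if $\mathcal S$ contains a designated point with each value in $\mathcal R$.

**Corollary (Dichotomy for walkers).** *Fix a walker on a finite set $\mathcal R$ of at least three values, with rational acceptance probabilities and with $R(u,\cdot)$ injective for each $u$. Consider calibrated problems and algorithms that open with the designated points. The walker can simulate every such algorithm by a change of representation, with polynomial overhead and probability at least $1/2$, if and only if its acceptance rule violates detailed balance.*

*Proof.* If detailed balance fails, the opening contains an irreversible triple and the odds determine all values. The universality theorem applies.

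Suppose that it holds. Let $\mathcal S$ consist of the designated points, clue points $c_1,\dots,c_n$, and $\{0,1\}^n$. For $w\in\{0,1\}^n$, let $f_w(c_i)$ encode the bit $w_i$ using two of the values. Give $w$ a third value, and all other strings the first.

An algorithm that reads the clues visits $w$ after $n+O(1)$ evaluations. For any $g$, however, some $w$ has $|g^{-1}(w)|\le2^{-n}|\mathcal C|$. The walker visits that point within $t$ evaluations with probability at most $e\,t^\kappa2^{-n}$. □

Now omit the designated points, give the clues values $1$ and $2$, and make $w$ the unique optimum with value $3$. Allow both competitors the three penalty values of section 3.4. With a suitable representation, the simple genetic algorithm optimises every $f_w$ in polynomial time with high probability. Simulated annealing needs $2^{\Omega(n)}$ evaluations on some $f_w$, under every representation and every non-increasing temperature schedule.

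## 5 Representations and Algorithms

These results do not contradict Radcliffe & Surry's example, which concerned exact equality of searches with revisits counted. They show how little of that distinction survives redundancy and polynomial overhead. With penalties available and polynomially bounded positive integer values, the simple genetic algorithm with one-point crossover can retrace the version with uniform crossover. It can equally retrace tabu search, or any method designed for the problem class.

The construction also bears on whether the quality of a representation can be measured. Two algorithms with the same opening and budget yield growth functions that agree on the starting region. They therefore differ on a fraction at most $e^{-k}$ of the chromosomes, and $k$ can be increased at a cost polynomial in $k$. The mean variance of $f\circ g$ within schemata of a given order is half the expected squared difference between the values of two chromosomes, each marginally uniform. For the two representations, these variances differ by at most $e^{-k}$ times the squared range of $f$. Yet one may encode an excellent algorithm and the other a useless one.

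Finally, the usual diffusion approximation to fixation probabilities satisfies detailed balance (Sella & Hirsh, 2005), as does the search algorithm built on it by Paixão *et al.* (2017). Section 4 applies to that algorithm, whereas section 3 applies to the finite population that it approximates. The discrepancy between the two is what powers the simulation.

## 6 Outlook

We have shown that a fixed genetic algorithm can be programmed through its representation when three suitable values are available. The polynomials involved have large degree. For fitness-proportionate selection the degree grows with the population size, and the constants in our proofs are at least exponential in it. The results therefore concern what representations can do in principle, and are not a practical recipe. Several questions remain open.

- Can the simple genetic algorithm dispense with both the penalty values and the condition on the opening? Two values never form an irreversible triple, so this would require effects of simultaneous mutations.
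- Under fitness-proportionate selection with $\mu\ge3$, is every triple of distinct values irreversible?
- For which selection schemes can the overhead be made polynomial in the population size as well?
- Which algorithms can be simulated when the redundancy of the representation is limited to a constant factor in length?
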